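# Mixed Engression Revisited: Optimal Threshold Transfer and the Worst-Case Minimax Exponent under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed engression (Hwang, Tan and Zhu, 2026) learns the conditional distribution of a response with continuous and binary components by fitting a soft generator under a bounded energy loss and then thresholding it. We sharpen its finite-sample theory under the original smoothness and margin assumptions. We first determine the worst-case effect of thresholding up to constants, and show that one random threshold makes this effect linear and dimension-free.

Let $\alpha$ be the smallest ratio of effective smoothness to intrinsic dimension among the structural layers. In fixed dimensions, with a tuned network size and polynomially many noise draws, the thresholded empirical risk minimizer has error of order at most $n^{-2\alpha/(2\alpha+1)}$, up to logarithms, under Gaussian noise and under Student-$t_\nu$ noise with $\nu\ge\alpha$. For every $\nu>0$, a multiscale generator class attains this rate with $\alpha$ replaced by $\min\{\alpha,\nu+1/2\}$. Lower bounds show that the resulting exponent is exactly the worst-case minimax exponent over compositional architectures with a given $\alpha$. Heavy tails can therefore slow estimation although the loss is bounded, and they lower the worst-case exponent precisely when $\nu<\alpha-1/2$. We also enlarge the range of growing dimensions in which the original estimator is consistent.

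## 1 Introduction

Distributional regression seeks the whole law of a response given covariates. Engression (Shen and Meinshausen, 2025) represents this law by a neural generator and fits it with the energy score. Hwang, Tan and Zhu (2026), henceforth HTZ, adapt the method to responses that combine binary coordinates with possibly heavy-tailed continuous ones. Their main theorems give polynomial rates for the thresholded sampler under Gaussian or Student-$t$ structural noise. The exponents never exceed $1/8$, and no lower bound accompanies them.

Existing rates for standard engression are considerably faster. Huang, Xu and Zhu (2026) treat Hölder generators, and Chen, Guo and Shen (2026) treat compositional ones. Tan, Li and Xue (2026) improve these bounds by localization for bounded responses. The closest result is that of Chai, Fan and Gu (2026). Given enough simulated noise, they obtain the regression rate $n^{-2\alpha/(2\alpha+1)}$, up to logarithms, for a bounded scalar response with a compositional conditional quantile function and a Lipschitz conditional distribution function. For mixed outcomes, Shen, Guo and Bach (2026) pass a randomly perturbed generator through a discontinuous link and prove representation theorems.

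Two difficulties prevent these rates from carrying over to the model of HTZ. First, the known bound for thresholding takes the square root of the fitted error, which halves any exponent. Second, the structural functions are defined on an unbounded noise space. Each remote region of that space may carry a different dependence on the covariates, and a bounded loss does not make those regions free to estimate.

We address both under the assumptions of HTZ. A soft error $e$ becomes a thresholded error of order at most $\min\{d_be,\sqrt e\}$, where $d_b$ is the number of binary coordinates, and this order is attained. Replacing the threshold $1/2$ by one uniform random variable gives order $e$ in every dimension (Theorem 3.1). In fixed dimensions, retuning the network size in the estimator of HTZ more than doubles their exponent with two noise draws per observation, and more than triples it with polynomially many (Theorem 4.3).

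Our main finding concerns the tail index $\nu$. In fixed dimensions, the same loss minimized over a multiscale class, with polynomially many draws, yields the rate

$$
n^{-2\alpha/(2\alpha+1)}+n^{-(2\nu+1)/(2\nu+2)}
$$

up to logarithms (Theorem 4.4). The first term is unavoidable for every architecture satisfying a structural condition. The exponent of the second is approached by lower bounds as the compositional depth grows (Theorem 4.5). Hence no better exponent depending only on $(\alpha,\nu)$ is possible for any estimator. All upper bounds concern global minimizers of the empirical risk. Proofs are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Hilbert norm and $\|\cdot\|_\infty$ for the maximum or supremum norm. The map $\Pi_I$ is the coordinatewise projection onto an interval $I$. Throughout, $n\ge3$ and

$$\psi_n(a)=n^{-2a/(2a+1)}.$$

The relation $a\lesssim b$ means $a\le Cb$, and $a\lesssim_{\log}b$ means $a\le C(\log n)^Cb$. Section 4.1 specifies what the constants may depend on.

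## 2 Preliminaries

### 2.1 Energy Distances and Kernel Embeddings

Let $X\in[0,1]^p$ and $Y=(Y^c,Y^b)\in\mathbb R^{d_c}\times\{0,1\}^{d_b}$, with $d_c,d_b\ge1$ and $d=d_c+d_b$. Fix $\omega\in(0,1)$, put $Ay=(y^c/\sqrt{d_c},\,y^b/\sqrt{d_b})$, and define

$$
\kappa_F(y,z)=\frac1{1+\|A(y-z)\|^2},\qquad
\kappa_B(y,z)=\frac1{1+\|y^b-z^b\|^2/d_b},\qquad
\kappa_\Phi=(1-\omega)\kappa_F+\omega\kappa_B .
$$

The full-response, binary and augmented discrepancies of HTZ are $1-\kappa_F$, $1-\kappa_B$ and $\Phi=1-\kappa_\Phi$. For $\star\in\{F,B,\Phi\}$, the energy distance is $\mathrm{ED}_\star(P,Q)=\iint\kappa_\star\,d(P-Q)\,d(P-Q)$.

Let $\Omega=\sqrt{2E}\,G$, where $E$ is standard exponential and $G$ is an independent standard Gaussian vector. Then

$$
(1+\|v\|^2)^{-1}=\mathbb E\,e^{i\langle\Omega,v\rangle}. \tag{1}
$$

Each kernel therefore has a unit-norm feature map $\phi_\star$, and $\mathrm{ED}_\star(P,Q)=\|\int\phi_\star\,d(P-Q)\|^2\le2$ (Sejdinovic et al., 2013). In particular, for every point $u$ and every coupling $(Z,Z')$ of $(P,Q)$,

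$$
\Big|\int\kappa_\star(y,u)\,d(P-Q)(y)\Big|\le\mathrm{ED}_\star(P,Q)^{1/2}\le\sqrt2\,\mathbb E\min\{1,\|A(Z-Z')\|\}. \tag{2}
$$

### 2.2 Sparse ReLU Generators

All networks have ReLU activations and parameters in $[-1,1]$. The *size* of a network is its number of nonzero parameters. Let $\mathcal G(L,s;d')$ be the class of networks $[0,1]^{p+k}\to\mathbb R^{d'}$ with $L$ hidden layers of width $s$ and size at most $s$.

We use two results of Schmidt-Hieber (2020, Theorem 5 and Lemma 5). The parameter count behind the second applies to any output dimension.

**(N1)** If $f$ has $\beta$-Hölder norm at most $K$ on $[0,1]^t$ and $N\ge1$, then some network of depth at most $C\log(2N)$ and size at most $CN\log(2N)$ is uniformly within $CN^{-\beta/t}$ of $f$. Here $C=C(t,\beta,K)$.

**(N2)** For $0<e<1$, the class $\mathcal G(L,s;d')$ contains a supremum-norm $e$-net of log-cardinality at most $Cs\{\log(p+k+d')+L\log(2s)+\log(1/e)\}$. Here $C$ is universal.

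## 3 Mixed Engression

### 3.1 Soft Generator and Thresholded Samplers

A soft generator is a measurable map $g=(g^c,g^b):[0,1]^{p+k}\to\mathbb R^{d_c}\times[0,1]^{d_b}$. With $\xi\sim\mathrm{Unif}([0,1]^k)$, let $P_{g\mid x}$ be the law of $g(x,\xi)$, and set

$$\mathcal E_\star(g)=\mathbb E_X\,\mathrm{ED}_\star(P_{g\mid X},P_{Y\mid X}).$$

The sampler of HTZ applies $\mathcal Tz=(z^c,\mathbf 1\{z^b\ge1/2\})$ to the output of $g$. We also consider

$$\mathcal T_Vz=(z^c,\mathbf 1\{z^b\ge V\}),\qquad V\sim\mathrm{Unif}(0,1).$$

A fresh $V$ is drawn for each generated sample and is shared by its coordinates. No refitting is needed. This is a form of randomized rounding (Raghavan and Thompson, 1987), which Boedihardjo, Strohmer and Vershynin (2021) use for Boolean synthetic data.

### 3.2 Threshold Transfer

**Theorem 3.1 (Optimal threshold transfer).** *Let $P$ be a law on $\mathbb R^{d_c}\times\{0,1\}^{d_b}$ and $Q$ a law on $\mathbb R^{d_c}\times[0,1]^{d_b}$. Then*

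$$
\begin{aligned}
\mathrm{ED}_F(\mathcal TQ,P)&\le2\,\mathrm{ED}_F(Q,P)+\min\Big\{40\,d_b\,\mathrm{ED}_B(Q,P),\ \tfrac{25}4\,\mathrm{ED}_B(Q,P)^{1/2}\Big\},\\
\mathrm{ED}_F(\mathcal T_VQ,P)&\le2\,\mathrm{ED}_F(Q,P)+30\,\mathrm{ED}_B(Q,P).
\end{aligned}
$$

*Conversely, for every $d_b$ and $e\in(0,1]$ there are such $P,Q$ with $\mathrm{ED}_F(Q,P)=\mathrm{ED}_B(Q,P)\le e$ and $\mathrm{ED}_F(\mathcal TQ,P)\ge\frac18\min\{d_be,\sqrt e\}$.*

The square-root branch is the bound of HTZ (Theorem 3.4), who observed that the binary error forces soft outputs toward the vertices of the cube. We build on that observation to obtain the two linear bounds. Averaging over $X$ gives, for every soft generator,

$$
\mathcal E_F(\mathcal Tg)\le C_\omega\min\{d_b\,\mathcal E_\Phi(g),\ \mathcal E_\Phi(g)^{1/2}\},\qquad
\mathcal E_F(\mathcal T_Vg)\le C_\omega\,\mathcal E_\Phi(g). \tag{3}
$$

### 3.3 Finite-Sample Estimator

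Let $(X_i,Y_i)_{i\le n}$ be i.i.d., and let $\xi_{ij}$, $j\le m$, be independent uniform draws, with $m\ge2$. Mixed engression over a class $\mathcal G$ returns any minimizer $\hat g$ of

$$
\hat{\mathcal R}(g)=\frac1n\sum_{i=1}^n\Big[\frac1m\sum_{j}\Phi\big(g(X_i,\xi_{ij}),Y_i\big)-\frac1{2m(m-1)}\sum_{j\ne j'}\Phi\big(g(X_i,\xi_{ij}),g(X_i,\xi_{ij'})\big)\Big].
$$

HTZ use clipped sparse networks, which in our notation form the class

$$\mathcal G_{\rm fin}=\{(h^c,\Pi_{[0,1]}h^b):h\in\mathcal G(L,s;d)\}.$$

Section 4.3 introduces a second class.

## 4 Finite-Sample Theory for Mixed Engression

### 4.1 Compositional Smoothness for Mixed Responses

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The $\beta$-Hölder norm is the sum of the supremum norms of all derivatives of order at most $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-Hölder constants of those of order $\lfloor\beta\rfloor$.

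Consider compositions $f_q\circ\cdots\circ f_0$ in which each coordinate of $f_i$ depends on a fixed set of at most $t_i$ inputs. HTZ use two such classes.

- In the *bounded class*, $f_i$ is defined on a cube with endpoints in $[-K_i,K_i]$. Its coordinates have $\beta_i$-Hölder norm at most $K_i$.
- In the *unbounded class*, $f_0$ is defined on $[0,1]^p\times\mathbb R^k$ and the later layers on whole Euclidean spaces. The supremum of the function itself is dropped from the norm. Instead, every coordinate of every $f_i(0)$ is bounded by $C_{\rm anc}$.

**Assumption 4.1 (Compositional model with tail index $\nu$).** There are $U\sim\mathrm{Unif}([0,1]^k)$, independent of $X$, and a smooth quantile function $\Psi$, applied coordinatewise, such that

$$Y^c=f^c(X,\epsilon),\qquad Y^b=\mathbf 1\{f^b(X,U)\ge0\},\qquad\epsilon=\Psi(U).$$

Here $f^c$ is in the unbounded class and $f^b$ is in the bounded class, with parameters $(q_a,t_{a,i},\beta_{a,i},K_{a,i})$ for $a\in\{c,b\}$. Moreover, for some $\nu>0$,

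$$
|\Psi^{(r)}(u)|\le C_r\min\{u,1-u\}^{-r-1/\nu},\qquad 0<u<1,\quad r=0,1,2,\dots \tag{4}
$$

**Assumption 4.2 (Uniform threshold margin).** For all $x$, all binary coordinates $l$ and all $0<t\le r_0$, we have $\Pr(|f^b_l(x,U)|\le t)\le C_\gamma t$.

Student-$t_\nu$ noise satisfies (4), and Gaussian noise satisfies it for every $\nu$ (Lemma C.1). Both models of HTZ are therefore covered.

**Rate parameters.** Put $\beta^*_{a,i}=\beta_{a,i}\prod_{\ell>i}\min\{\beta_{a,\ell},1\}$ and

$$
\alpha=\min_{a,i}\frac{\beta^*_{a,i}}{t_{a,i}},\qquad
\bar\alpha=\min\{\alpha,\nu\},\qquad
\alpha_*=\min\{\alpha,\nu+\tfrac12\}.
$$

Constants may depend on $\omega$, on the parameters named in the two assumptions, and on the network constant $C_0$ below. They never depend on $n$, $m$, $\delta$ or the law of $X$. Unless the dimensions are declared fixed, they do not depend on $p$, $k$, $d$ or the intermediate structural widths either.

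### 4.2 Finite-Sample Bounds for Sparse ReLU Generators

**Theorem 4.3 (Sparse ReLU class).** *Suppose Assumptions 4.1 and 4.2 hold. Let $L=\lceil C_0\log n\rceil$ for a sufficiently large constant $C_0$, let $d\le s\le n$, and let $\hat g$ minimize $\hat{\mathcal R}$ over $\mathcal G_{\rm fin}$. For $\delta\in(0,1)$, put $H=s\{(\log n)^2+\log(p+k)\}+\log(1/\delta)$. With probability at least $1-\delta$,*

$$
\mathcal E_\Phi(\hat g)\lesssim(\log n)^C\Big(\frac{d^{1+1/\nu}}s\Big)^{2\bar\alpha}+\frac Hn+\sqrt{\frac H{nm}} .
$$

*In particular, suppose $u=d^{1+1/\nu}\{1+\log(p+k)\}/n\le1$, and take*

$$s=\Big\lceil d^{1+1/\nu}\min\big\{u^{-1/(2\bar\alpha+1)},\,(m/u)^{1/(4\bar\alpha+1)}\big\}\Big\rceil .$$

*Then, with probability at least $1-1/n$,*

$$
\mathcal E_\Phi(\hat g)+\mathcal E_F(\mathcal T_V\hat g)+d_b^{-1}\mathcal E_F(\mathcal T\hat g)\ \lesssim_{\log}\ u^{\frac{2\bar\alpha}{2\bar\alpha+1}}+(u/m)^{\frac{2\bar\alpha}{4\bar\alpha+1}} . \tag{5}
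$$

In fixed dimensions, the thresholded sampler thus has exponent $2\bar\alpha/(4\bar\alpha+1)$ when $m=2$. It attains $\psi_n(\bar\alpha)$, up to logarithms, once $m\ge1/\psi_n(\bar\alpha)$. Under Gaussian noise we may take $\bar\alpha=\alpha$.

For comparison, Theorems 4.3 and 4.5 of HTZ give the exponent $\min\{(1-\lambda)/4,\,r_*/2\}$ in their notation. Their definitions imply $\lambda\ge1/2$ and $r_*\le\alpha/(1+\alpha)$, and also $r_*\le\nu/(2\nu+4)$ under Student noise. Their exponent is therefore at most $\min\{1/8,\ \bar\alpha/(2+2\bar\alpha)\}$. Checking $\bar\alpha\ge1/3$ and $\bar\alpha\le1/3$ separately shows that our two exponents are at least $16/7$ and $16/5$ times this quantity.

### 4.3 Mixed Responses with Heavy-Tailed Structural Noise

When $\nu<\alpha$, Theorem 4.3 is limited by the parameters spent on rare noise values. These parameters have little influence on the generated law. The following class is built so that the analysis can use this fact.

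For $j\ge1$, let

$$I_{-j}=\big(\tfrac12(j+1)^{-\nu},\ \tfrac12j^{-\nu}\big),\qquad I_j=1-I_{-j}.$$

For a vector $\mathbf j$ of nonzero integers, define the *cell* $I_{\mathbf j}=\prod_rI_{j_r}$ and put $|\mathbf j|_\times=\prod_r|j_r|$. Let $\tau_{\mathbf j}$ be the coordinatewise increasing affine map from the unit cube onto the closure of $I_{\mathbf j}$. Set

$$
\eta_n=\psi_n(\alpha_*)^{1/2},\quad M=\eta_n^{-1/\nu},\quad\Lambda=\lceil\log_2(1/\eta_n)\rceil,\quad N_\ell=2^{\ell/\alpha_*},\quad L=\lceil C_0\log n\rceil,\quad s_\ell=\lceil C_0N_\ell\rceil L.
$$

**Definition 1 (Multiscale generators).** The class $\mathcal G_{\rm ms}$ consists of the following generators. The binary block is $g^b=\Pi_{[0,1]}h^b$ with $h^b\in\mathcal G(L,s_\Lambda;d_b)$. On each cell $I_{\mathbf j}\subset[0,1]^k$ with $|\mathbf j|_\times\le M$,

$$
g^c(x,\xi)=a_{\mathbf j}+\sum_{\ell=0}^\Lambda\Pi_{[-C_02^{-\ell},\,C_02^{-\ell}]}\,h_{\mathbf j,\ell}(x,\tau_{\mathbf j}^{-1}\xi),
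$$

where $\|a_{\mathbf j}\|_\infty\le C_0M$ and $h_{\mathbf j,\ell}\in\mathcal G(L,s_\ell;d_c)$. Elsewhere $g^c=0$.

The cells are fixed in advance, so the empirical risk is still continuous in the trainable parameters.

**Theorem 4.4 (Multiscale class).** *Suppose Assumptions 4.1 and 4.2 hold with fixed $p,k,d$. Let $C_0$ be sufficiently large, let $m\ge\max\{2,\eta_n^{-2-1/\nu}\}$, and let $\hat g$ minimize $\hat{\mathcal R}$ over $\mathcal G_{\rm ms}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E_\Phi(\hat g)+\mathcal E_F(\mathcal T\hat g)\lesssim(\log n)^C\,\psi_n(\alpha_*)+\frac{\log(1/\delta)}n .
$$

If $\alpha\le1/2$, the Gaussian exponent is retained for every $\nu>0$. Table 1 shows a smoother example, in which the tail index matters.

**Table 1.** Proved exponents for $\mathcal E_F(\mathcal T\hat g)$ in fixed dimensions, with $q_a=1$, $t_{a,i}=2$ and $\beta_{a,i}=4$, so that $\alpha=2$. Larger is better.

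| Noise | HTZ | Theorem 4.3, $m=2$ | Theorem 4.3, large $m$ | Theorem 4.4 |
|---|---|---|---|---|
| Gaussian | 1/84 | 4/9 | 4/5 | 4/5 |
| $t_2$ | 1/62 | 4/9 | 4/5 | 4/5 |
| $t_1$ | 1/88 | 2/5 | 2/3 | 3/4 |

### 4.4 Minimax Lower Bounds

An *architecture* $\mathcal A$ fixes the dimensions, the intermediate widths and all $(q_a,t_{a,i},\beta_{a,i})$. For a given noise law, let

$$
\mathfrak M_n(\mathcal A)=\inf_{\hat P}\ \sup\ \mathbb E\big[\mathbb E_X\,\mathrm{ED}_F(\hat P_X,P_{Y\mid X})\big].
$$

The infimum is over all estimators of the conditional law, randomized or not. The supremum is over models with uniform $X$ that satisfy Assumptions 4.1 and 4.2. The constants $K_{a,i}$, $C_{\rm anc}$ and $C_\gamma$ are fixed and sufficiently large, depending on $\mathcal A$ and the noise law.

Call $\mathcal A$ *regular* if $\alpha$ is attained at a layer $(a,i)$ such that $i<q_a$, $t_{a,q_a}\ge2$, $p\ge t_{a,i}$, and all intermediate widths of block $a$ exceed $t_{a,i}$. This lets the hardest layer act on covariates alone, with noise added afterwards.

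**Theorem 4.5 (Lower bounds).** *Fix an architecture $\mathcal A$. The following hold for all large $n$.*

*(a) If $\mathcal A$ is regular and the noise is Gaussian or Student-$t$, then $\mathfrak M_n(\mathcal A)\gtrsim\psi_n(\alpha)$.*

*(b) Let the noise be Student-$t_\nu$. Suppose that $q_c=J+2$ for some $J\ge1$, that $p\ge2^J$ and $k\ge2$, and that the continuous block has $t_{c,i}\ge2$, $\beta_{c,i}\ge1$ and intermediate widths at least $2^J+2$. Then*

$$
\mathfrak M_n(\mathcal A)\gtrsim\psi_n\big(\nu+\tfrac12+\zeta\big),\qquad\zeta=\frac{\beta_{c,q_c-1}}{2^J-1}.
$$

The mechanism in (b) is as follows. There are $D$ unit intervals of noise values at distance of order $D$ from the origin, each with probability of order $D^{-1-\nu}$. If they carry orthogonal functions of $x$, their combined effect has norm about $D^{-\nu-1/2}$. The same extra $1/2$ appears in the entropy of convex hulls (Ball and Pajor, 1990; Carl, 1997).

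**Corollary 4.6 (Minimax exponents).** *For a regular architecture, $\mathfrak M_n(\mathcal A)$ equals $\psi_n(\alpha)$ up to logarithmic factors under Gaussian noise, and under $t_\nu$ noise with $\nu\ge\alpha-1/2$. Under $t_\nu$ noise, for all $\alpha,\nu>0$,*

$$
\inf_{\mathcal A:\ \alpha(\mathcal A)=\alpha}\ \liminf_{n\to\infty}\frac{-\log\mathfrak M_n(\mathcal A)}{\log n}=\min\Big\{\frac{2\alpha}{2\alpha+1},\ \frac{2\nu+1}{2\nu+2}\Big\}.
$$

**Example 1 (Cauchy noise is strictly harder).** Take all $t_{a,i}=2$ and $\beta_{a,i}=4$, with $q_c=6$, $p=16$, $k=2$ and intermediate widths 18. The minimax exponent is $4/5$ under Gaussian noise. Under Cauchy noise it lies between $3/4$ and $53/68<4/5$.

### 4.5 High-Dimensional Consistency

The next statement follows from (3) and (5).

**Corollary 4.7 (Growing dimensions).** *Consider a sequence of models satisfying Assumptions 4.1 and 4.2 with common constants. Suppose $d\lesssim n^{a_d}$ and $\log(p+k)\lesssim n^{a_p}$, where $(1+1/\nu)a_d+a_p<1$. For any $m\ge2$, the tuned estimator of Theorem 4.3 makes both $\mathcal E_F(\mathcal T\hat g)$ and $\mathcal E_F(\mathcal T_V\hat g)$ tend to zero in probability at a polynomial rate. Under Gaussian noise it suffices that $a_d+a_p<1$, with $\nu$ chosen large.*

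Corollary 4.7 of HTZ needs $a_d+a_p<1/2$, $a_d<2r_*$ and $k=o(n^{r_*})$. Since $2r_*\le\nu/(\nu+2)$ under Student noise, their conditions imply ours. Here the noise dimension may also grow exponentially in a power of $n$.

## 5 Discussion

In fixed dimensions, thresholding costs only a constant factor. In growing dimensions, one random threshold removes the dependence of that factor on $d_b$. Heavy tails behave differently. A bounded loss makes moment conditions unnecessary, but the tail index still caps the worst-case effective smoothness at $\nu+1/2$.

Several questions remain open. When $\nu<\alpha-1/2$, our bounds meet only as the structural depth grows, so the exact exponent of a single architecture is not determined. We do not know whether $\mathcal G_{\rm fin}$ can match $\mathcal G_{\rm ms}$ when $\nu<\alpha$. We do not claim optimal dependence on $m$, on $d$ or in the logarithmic factors. Finally, the tuning uses $\alpha$ and $\nu$, and optimization error is not analyzed.

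## Appendix A. Proof of Theorem 3.1

Let $Z\sim Q$ and $v(z)=d_b^{-1}\sum_lz^b_l(1-z^b_l)$. If $u^b=\frac12\mathbf 1$, then

$$\kappa_B(z,u)=\{5/4-v(z)\}^{-1}\ge\tfrac45+\tfrac{16}{25}v(z),$$

and $\kappa_B(\cdot,u)=4/5$ on the support of $P$. By (2),

$$
\mathbb Ev(Z)\le\tfrac{25}{16}\,\mathrm{ED}_B(Q,P)^{1/2}. \tag{6}
$$

For any law $Q'$ we have $\mathrm{ED}_F(Q',P)\le2\,\mathrm{ED}_F(Q,P)+2\,\mathrm{ED}_F(Q',Q)$. It remains to bound the last term.

*Fixed threshold.* The binary coordinates of $\Delta=\mathcal TZ-Z$ satisfy $|\Delta_l|=\min\{Z^b_l,1-Z^b_l\}$. Hence $\|\Delta\|\le\|\Delta\|_1\le2d_bv(Z)$ and $\|\Delta\|^2\le d_bv(Z)$. By (2),

$$\mathrm{ED}_F(\mathcal TQ,Q)\le\min\{8d_b(\mathbb Ev(Z))^2,\ 2\,\mathbb Ev(Z)\}.$$

Now apply (6) and $16(25/16)^2<40$.

*Random threshold.* For $\Delta=\mathcal T_VZ-Z$ we have $\mathbb E[\Delta\mid Z]=0$ and $\mathbb E[\|A\Delta\|^2\mid Z]=v(Z)$. By (1), $\mathrm{ED}_F(\mathcal T_VQ,Q)^{1/2}$ is the $L^2(\Omega)$ norm of

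$$
\mathbb E_{Z,V}\Big[e^{i\langle\Omega,AZ\rangle}\big(e^{i\langle\Omega,A\Delta\rangle}-1-i\langle\Omega,A\Delta\rangle\big)\Big].
$$

Use $|e^{it}-1-it|\le t^2/2$, the identity $\mathbb E\langle\Omega,y\rangle^4=24\|y\|^4$, and Minkowski's inequality. This gives

$$
\mathrm{ED}_F(\mathcal T_VQ,Q)\le6(\mathbb Ev(Z))^2. \tag{7}
$$

Now apply (6) and $12(25/16)^2<30$.

*Sharpness.* Let $z$ have continuous block zero, $r$ binary coordinates equal to one, and the others zero. Put $a=r/d_b$. For $w\in(0,1]$, take

$$Q=(1-w)\delta_0+w\delta_{z/2},\qquad P=\mathcal T_VQ=(1-\tfrac w2)\delta_0+\tfrac w2\delta_z.$$

By (7), $\mathrm{ED}_B(Q,P)=\mathrm{ED}_F(Q,P)\le w^2a^2$. Since $\mathcal TQ-P=\frac w2(\delta_z-\delta_0)$,

$$\mathrm{ED}_F(\mathcal TQ,P)=\frac{w^2a}{2(1+a)}\ge\frac{w^2a}4.$$

If $e\le d_b^{-2}$, choose $r=1$ and $w=d_b\sqrt e$. Otherwise choose $w=1$ and $r=\lfloor d_b\sqrt e\rfloor\ge d_b\sqrt e/2$. ∎

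## Appendix B. An Oracle Inequality

Write $\phi=\phi_\Phi$, $\mu_g(x)=\mathbb E\phi(g(x,\xi))$ and $\mu_0(x)=\mathbb E[\phi(Y)\mid X=x]$. Define

$$\mathcal L_g(x,y)=\|\mu_g(x)-\phi(y)\|^2-\|\mu_0(x)-\phi(y)\|^2.$$

Let $\mathbb P_n$ and $\mathbb P$ denote the empirical and population means over $(X,Y)$.

The least-squares view of conditional embeddings is due to Grünewälder et al. (2012), and the localization follows Bartlett, Bousquet and Mendelson (2005). With singleton groups, the next bound has the form of Theorem 4.1 of Chai, Fan and Gu (2026). Larger groups are what Theorem 4.4 needs.

**Proposition B.1.** *Let $\mathcal G'\subseteq\mathcal G$ be a finite supremum-norm $1/n$-net. Suppose $\mathcal G'$ is a union of $K$ groups $\mathcal G'_h$, each satisfying*

$$\mathbb E\max_{g,g'\in\mathcal G'_h}|(\mathbb P_n-\mathbb P)(\mathcal L_g-\mathcal L_{g'})|\le\Gamma.$$

*With probability at least $1-\delta$, every minimizer $\hat g$ of $\hat{\mathcal R}$ over $\mathcal G$ satisfies*

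$$
\mathcal E_\Phi(\hat g)\le2\inf_{g\in\mathcal G}\mathcal E_\Phi(g)+C\Big\{\Gamma+\frac{\log(nK/\delta)}n+\sqrt{\frac{\log(4|\mathcal G'|/\delta)}{nm}}\Big\}.
$$

*Proof.* We have $\mathbb P\mathcal L_g=\mathcal E_\Phi(g)$ and $|\mathcal L_g|\le4$. Also $|\mathcal L_g|\le4\|\mu_g-\mu_0\|$ pointwise, so $\mathbb P\mathcal L_g^2\le16\,\mathcal E_\Phi(g)$.

Let $Z_{h,r}$ be the maximum of $|(\mathbb P_n-\mathbb P)\mathcal L_g|$ over $g\in\mathcal G'_h$ with $\mathcal E_\Phi(g)\le r$. Comparing with one fixed member of this set gives $\mathbb EZ_{h,r}\le\Gamma+4\sqrt{r/n}$. By Talagrand's inequality (Bousquet, 2002), for $t\ge1$ and with probability at least $1-e^{-t}$,

$$Z_{h,r}\le2\,\mathbb EZ_{h,r}+C\sqrt{rt/n}+Ct/n\le r/8+2\Gamma+C't/n.$$

Take a union bound over $h$ and over $r=2^i/n$, $0\le i\le\lceil\log_2(2n)\rceil$. For each $g$, use the smallest such $r\ge\mathcal E_\Phi(g)$. With probability at least $1-\delta/2$, all $g\in\mathcal G'$ then satisfy

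$$
|(\mathbb P_n-\mathbb P)\mathcal L_g|\le\tfrac14\mathcal E_\Phi(g)+C\{\Gamma+\log(nK/\delta)/n\}. \tag{8}
$$

Given the data, $\hat{\mathcal R}(g)$ has mean $\frac12\mathbb P_n\|\mu_g(X)-\phi(Y)\|^2$. This equals $\frac12\mathbb P_n\mathcal L_g$ plus a term free of $g$. Changing one $\xi_{ij}$ changes $\hat{\mathcal R}(g)$ by at most $2/(nm)$. By McDiarmid's inequality, with probability at least $1-\delta/2$, the deviations from these means over $\mathcal G'$ are all at most $R=\{2\log(4|\mathcal G'|/\delta)/(nm)\}^{1/2}$.

Finally, $\|\phi(y)-\phi(z)\|\le2\|y-z\|_\infty$, so passing to a net point changes $\hat{\mathcal R}$ and $\mathcal E_\Phi$ by $O(1/n)$. Let $\hat g'$ and $g'$ be net points for $\hat g$ and for an arbitrary $g\in\mathcal G$. Then $\mathbb P_n\mathcal L_{\hat g'}\le\mathbb P_n\mathcal L_{g'}+4R+C/n$. Apply (8) to both sides and rearrange. ∎

## Appendix C. Approximation Lemmas

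We use the following elementary constructions. A signed value is carried by the pair $([y]_+,[-y]_+)$ at a cost of $O(1)$ parameters per layer. Networks can thus be composed, run in parallel and padded to a common depth. Minima and clipping take $O(1)$ layers. By repeated doubling, multiplying by or adding a constant of magnitude at most $n^C$ costs $O(\log n)$ layers and parameters. A network of size $s$ needs at most $s$ units per layer.

**Lemma C.1.** *The $t_\nu$ quantile function satisfies (4). The Gaussian quantile function satisfies (4) for every $\nu>0$.*

*Proof.* Write $\bar u=\min\{u,1-u\}$, and let $h_1$ be the reciprocal of the density. For $r\ge1$ we have $\Psi^{(r)}=h_r(\Psi)$, where $h_{r+1}=h_1h_r'$.

For $t_\nu$, $h_1(z)$ is a multiple of $(1+z^2/\nu)^{(\nu+1)/2}$. Induction on $r$ gives $|h_r^{(i)}(z)|\lesssim(1+|z|)^{r\nu+1-i}$ for all $i\ge0$. Combine this with $1+|\Psi(u)|\lesssim\bar u^{-1/\nu}$.

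For the Gaussian law, $h_r$ is $h_1^r$ times a polynomial of degree $r-1$. Mills' inequality gives $(1+|\Psi|)h_1(\Psi)\lesssim1/\bar u$, so $|\Psi^{(r)}|\lesssim\bar u^{-r}$ for $r\ge1$. Also $|\Psi|\lesssim\sqrt{\log(1/\bar u)}$. ∎

We record two facts about cells in $T$ coordinates, valid for $N\ge1$. If $\mathbf J$ indexes the cell containing a uniform point, then

$$
\sum_{|\mathbf j|_\times\le N}\frac1{|\mathbf j|_\times}\le(2+2\log N)^T,\qquad
\mathbb E\min\Big\{1,\frac{|\mathbf J|_\times}N\Big\}^\nu\le N^{-\nu}(1+\nu\log N)^T. \tag{9}
$$

The first is bounded by a product of harmonic sums. For the second, the $J_r$ are independent and $\Pr(|J_r|^\nu>t)\le1/t$, so $\mathbb E\min\{|J_r|,N\}^\nu\le1+\nu\log N$. Now use $\min\{|\mathbf J|_\times,N\}\le\prod_r\min\{|J_r|,N\}$.

**Lemma C.2 (Uniform approximation on cells).** *Let $S$ contain the noise coordinates used by $f^c_l$. For a cell $I_{\mathbf j}\subset[0,1]^S$, put $f_{l,\mathbf j}(x,w)=f^c_l(x,\Psi(\tau_{\mathbf j}w))$ and $a_{l,\mathbf j}=f_{l,\mathbf j}(0,0)$. Then $|a_{l,\mathbf j}|\le C|\mathbf j|_\times$ and $\|f_{l,\mathbf j}-a_{l,\mathbf j}\|_\infty\le C$.*

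*For each $N\ge1$, some network of depth at most $C\log(2N)$ and size at most $CN\log(2N)$ is uniformly within $CN^{-\alpha}$ of $f_{l,\mathbf j}-a_{l,\mathbf j}$. The same approximation holds for each $f^b_l$ on $[0,1]^{p+k}$. The constants do not depend on $\mathbf j$.*

*Proof.* The interval $I_j$ has length of order $|j|^{-1-\nu}$, and $\min\{u,1-u\}\gtrsim|j|^{-\nu}$ on it. By (4), for $r\ge0$,

$$\|(\Psi\circ\tau_j)^{(r)}\|_\infty\lesssim|j|^{-r(1+\nu)+r\nu+1}=|j|^{1-r}.$$

Every structural component satisfies

$$|f(z)-f(z')|\le K_i\|z-z'\|_\infty^{\min\{\beta_i,1\}}. \tag{10}$$

The case $r=0$, together with (10) and the anchor bound, gives the bound on $a_{l,\mathbf j}$.

The coordinate $f^c_l$ is computed by a tree with boundedly many nodes. Attach the node $\Psi\circ\tau_{j_r}$ to each noise leaf, and subtract from every node its value at $(x,w)=(0,0)$. By the case $r=1$ and (10), all centered values lie in an interval $[-R,R]$ that does not depend on $\mathbf j$.

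Centering does not change derivatives. Each centered structural component therefore has bounded $\beta_i$-Hölder norm, supremum included, on its input box. The attached nodes have bounded Hölder norms of every order, and we assign them the order $\alpha/\prod_i\min\{\beta_{c,i},1\}$.

Rescale each box to the unit cube, apply (N1), clip to $[-R,R]$, and compose. By (10), the errors after successive layers satisfy $e_i\le K_ie_{i-1}^{\min\{\beta_i,1\}}+CN^{-\beta_i/t_i}$. The final error is thus at most $CN^{-\alpha}+C\sum_iN^{-\beta^*_{c,i}/t_{c,i}}\le C'N^{-\alpha}$.

For $f^b_l$, first extend each component from its cube to the whole space by Whitney's theorem (Stein, 1970, Chapter VI). This multiplies its Hölder norm by a constant. The same argument then applies without centering or attached nodes. ∎

**Lemma C.3 (Dimension-free binary approximation).** *For $1\le N\le Cn$, there is a network $h^b$ of depth $O(\log n)$ and size $O(d_bN\log n)$ with the following property. For every measurable $g^c$ and every $x$, the generator $g=(g^c,\Pi_{[0,1]}h^b)$ satisfies*

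$$
\mathrm{ED}_\Phi(P_{g\mid x},P_{Y\mid x})^{1/2}\le CN^{-\alpha}+\sqrt2\,\mathbb E\min\{1,\|g^c(x,\xi)-f^c(x,\Psi(\xi))\|_\infty\}.
$$

*Proof.* Let $\tilde f_l$ approximate $f_l^b$ within $e=CN^{-\alpha}$, and put $h^b_l=\frac12+\tilde f_l/(2e)$. Let $Z=(f^c(x,\Psi(\xi)),\mathbf 1\{f^b(x,\xi)\ge0\})$. Let $Z+\Delta$ be $Z$ with its binary block replaced by $\Pi_{[0,1]}h^b(x,\xi)$.

Then $|\Delta_l|\le\mathbf 1\{|f^b_l(x,\xi)|\le2e\}$. Assumption 4.2 gives $\mathbb E|\Delta_l|\le e':=2e\max\{C_\gamma,1/r_0\}$. With an independent copy $(\tilde Z,\tilde\Delta)$,

$$
\mathrm{ED}_F(P_{Z+\Delta},P_Z)=\mathbb E\int_0^1\!\!\int_0^1\partial_s\partial_t\,\kappa_F(Z+s\Delta,\tilde Z+t\tilde\Delta)\,ds\,dt .
$$

The Hessian of $(1+\|v\|^2)^{-1}$ is $-2(1+\|v\|^2)^{-2}I+8(1+\|v\|^2)^{-3}vv^\top$. Only binary coordinates move, and they stay in $[0,1]$. The integrand is therefore at most

$$\frac2{d_b}\sum_l|\Delta_l||\tilde\Delta_l|+\frac8{d_b^2}\|\Delta\|_1\|\tilde\Delta\|_1,$$

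whose mean is at most $10e'^2$ by independence. The same bound holds for $\kappa_B$, and hence for $\kappa_\Phi$. Finally, replace the continuous block using (2). ∎

## Appendix D. Proofs of the Upper Bounds

### D.1 Proof of Theorem 4.3

By (N2), Proposition B.1 applies with singleton groups, $\Gamma=0$ and $\log(nK/\delta)\lesssim H$. It remains to bound the approximation error.

Each $f^c_l$ uses a set $S_l$ of at most $T=\prod_it_{c,i}$ noise coordinates. Put $N=s/\{C_1d(\log n)^{T+1}\}$ for a large constant $C_1$. If $N<1$, the claim follows from $\mathcal E_\Phi\le2$. Assume $N\ge1$, and take the binary block from Lemma C.3.

Fix $l$ and a cell $I_{\mathbf j}\subset[0,1]^{S_l}$ with $|\mathbf j|_\times\le N$. Let $h$ be the network of Lemma C.2 with $N/|\mathbf j|_\times$ in place of $N$. Writing $w=\tau_{\mathbf j}^{-1}\xi_{S_l}$, define

$$
y=a_{l,\mathbf j}+h(x,\Pi_{[0,1]}w),\qquad
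\chi=\min_{r\in S_l}\Pi_{[0,1]}\big(nd\min\{w_r,1-w_r\}\big).
$$

If $S_l$ is empty, there is one cell and $\chi=1$. We have $|y|\le R:=Cn$. The quantity

$$\min\{[y]_+,R\chi\}-\min\{[-y]_+,R\chi\}$$

vanishes outside the cell and equals $y$ where $\chi=1$. Let $g^c_l$ be the sum of these quantities over the retained cells.

All constants in this construction are at most $n^C$, so the depth is $O(\log n)$. Each cell costs $O(N\log n/|\mathbf j|_\times)$ parameters. By (9), the total size, including the binary block and padding to depth $L$, is $O(dN(\log n)^{T+1})$. This is at most $s$ for large $C_1$, so $g\in\mathcal G_{\rm fin}$.

At most $Td$ noise coordinates are in use. Outside an event of probability $2T/n$, each has relative distance at least $1/(nd)$ from the ends of its interval. Let $\mathbf J_l$ index the cell of $\xi_{S_l}$, and put $Z=\max_l\min\{1,|\mathbf J_l|_\times/N\}$. Off the exceptional event,

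$$\min\{1,\|g^c(x,\xi)-f^c(x,\Psi(\xi))\|_\infty\}\le CZ^\alpha\le CZ^{\bar\alpha}.$$

By Jensen's inequality and (9),

$$
\mathbb EZ^{\bar\alpha}\le(\mathbb EZ^\nu)^{\bar\alpha/\nu}\le\{dN^{-\nu}(1+\nu\log N)^T\}^{\bar\alpha/\nu}.
$$

Lemma C.3 now gives $\mathcal E_\Phi(g)\lesssim(\log n)^C(d^{1+1/\nu}/s)^{2\bar\alpha}+n^{-2}$, which proves the first claim.

For (5), take $\delta=1/n$ and write $\sigma=s/d^{1+1/\nu}$. Up to logarithms the bound is $\sigma^{-2\bar\alpha}+u\sigma+\sqrt{u\sigma/m}$. The stated $s$ lies in $[d,n]$. Substitute it and apply (3). ∎

### D.2 Proof of Theorem 4.4

We use repeatedly that $2^{-\Lambda}\asymp\eta_n$ and $N_\Lambda\asymp n\eta_n^2$.

*Step 1: approximation.* On each retained cell, apply Lemma C.2 to all continuous coordinates with $N=N_\ell$. This gives networks $\tilde h_\ell$ with error at most $C2^{-\ell}$. Use the offsets of that lemma and set $h_{\mathbf j,\ell}=\tilde h_\ell-\tilde h_{\ell-1}$, with $\tilde h_{-1}=0$.

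For large $C_0$ these choices are admissible and no clipping occurs. The sum telescopes, so its error is at most $C\eta_n$. By (9), the discarded cells have total volume at most $\eta_n(1+\nu\log M)^k$. Lemma C.3 with $N=N_\Lambda$ yields $\inf_{\mathcal G_{\rm ms}}\mathcal E_\Phi\lesssim_{\log}\eta_n^2$.

*Step 2: the net.* Let *block* $(\mathbf j,\ell)$ consist of $h_{\mathbf j,\ell}$, together with $a_{\mathbf j}$ when $\ell=0$. Discretize every block, and also $h^b$, at scale $1/\{n(\Lambda+2)\}$. The product of these nets is a $1/n$-net $\mathcal G'$.

By (N2), a block of level $\ell$ has at most $\exp\{CN_\ell(\log n)^3\}$ values, and $h^b$ counts as a block of level $\Lambda$. By (9), there are $\lesssim_{\log}M$ retained cells. Thus $\log|\mathcal G'|\lesssim_{\log}Mn\eta_n^2$. Since $m\ge M\eta_n^{-2}$, the Monte Carlo term in Proposition B.1 is at most $C(\log n)^C\eta_n^2+C\log(1/\delta)/n$.

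*Step 3: increments.* We use a chaining decomposition within each cell. Let $g_{\mathbf j,\ell}$ be the sum in Definition 1, offset included, stopped at level $\ell$, and let $g_{\mathbf j,-1}=0$. Define

$$
\Delta_{\mathbf j,\ell}(x)=\int_{I_{\mathbf j}}\big\{\phi(g_{\mathbf j,\ell},g^b)-\phi(g_{\mathbf j,\ell-1},g^b)\big\}(x,\xi)\,d\xi .
$$

Then $\mu_g(x)=\mathbb E\phi(0,g^b(x,\xi))+\sum_{\mathbf j,\ell}\Delta_{\mathbf j,\ell}(x)$.

Let $v_{\mathbf j}\asymp|\mathbf j|_\times^{-1-\nu}$ be the volume of the cell, and put $b_{\mathbf j,\ell}=v_{\mathbf j}2^{-\ell}$. We have

$$\sup_x\|\Delta_{\mathbf j,\ell}(x)\|\le Cb_{\mathbf j,\ell},\qquad\sum_{\mathbf j,\ell}b_{\mathbf j,\ell}\le2.$$

For $\ell\ge1$ the first bound follows from clipping. For $\ell=0$ it follows from $\|\phi\|=1$, so large offsets do no harm.

Once $g^b$ is fixed, $\Delta_{\mathbf j,\ell}$ depends only on the blocks $(\mathbf j,\ell')$ with $\ell'\le\ell$. It therefore takes at most $\exp\{CN_\ell(\log n)^3\}$ values on the net.

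*Step 4: groups.* Call a block *major* if $N_\ell\le nb_{\mathbf j,\ell}^2$, and *minor* otherwise. In each cell the major levels form an initial segment, possibly empty. Group the elements of $\mathcal G'$ by the values of $h^b$ and of all major blocks. The number $K$ of groups satisfies

$$
\frac{\log K}n\lesssim_{\log}\eta_n^2+\sum_{\rm major}\frac{N_\ell}n .
$$

Within a group, deleting the minor blocks leaves one fixed generator $g^\circ$. With $\iota,\iota'$ ranging over the minor blocks,

$$
\mathcal L_g-\mathcal L_{g^\circ}=2\sum_\iota\langle\Delta_\iota,\mu_{g^\circ}-\phi(Y)\rangle+\sum_{\iota,\iota'}\langle\Delta_\iota,\Delta_{\iota'}\rangle .
$$

For a finite class $\mathcal F$ bounded by $b$, Hoeffding's inequality gives $\mathbb E\max_{\mathcal F}|(\mathbb P_n-\mathbb P)f|\lesssim b\sqrt{\log(2|\mathcal F|)/n}$. Apply this to each term separately, writing $N_\iota$ for the $N_\ell$ of block $\iota$. The hypothesis of Proposition B.1 then holds with

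$$
\Gamma\lesssim_{\log}\sum_\iota b_\iota\sqrt{\frac{N_\iota}n}+\sum_{\iota,\iota'}b_\iota b_{\iota'}\sqrt{\frac{N_\iota+N_{\iota'}}n}\ \lesssim\ \sum_{\rm minor}b_{\mathbf j,\ell}\sqrt{\frac{N_\ell}n}.
$$

Consequently $\Gamma+n^{-1}\log K\lesssim_{\log}\eta_n^2+\Sigma$, where

$$
\Sigma=\sum_{|\mathbf j|_\times\le M}\ \sum_{\ell=0}^\Lambda\min\Big\{\frac{N_\ell}n,\ v_{\mathbf j}2^{-\ell}\sqrt{\frac{N_\ell}n}\Big\}.
$$

*Step 5: summation.* Suppose $\alpha_*<1/2$. Then $2^{-\ell}\sqrt{N_\ell/n}$ increases in $\ell$ and is $O(\eta_n^2)$ at $\ell=\Lambda$. Hence $\Sigma\lesssim(\Lambda+1)\eta_n^2$.

Suppose $\alpha_*\ge1/2$, and put $\theta=2/(2\alpha_*+1)\le1$. Use $\min\{a,b\}\le a^{1-\theta}b^\theta$ and $1-\theta/2=\alpha_*\theta$. Each summand is at most

$$v_{\mathbf j}^\theta\,2^{-\ell\theta}(N_\ell/n)^{\alpha_*\theta}=v_{\mathbf j}^\theta\,\eta_n^2 .$$

The condition $\alpha_*\le\nu+1/2$ is exactly $(1+\nu)\theta\ge1$. Thus $v_{\mathbf j}^\theta\lesssim1/|\mathbf j|_\times$, and (9) gives $\Sigma\lesssim_{\log}\eta_n^2$.

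Proposition B.1 and (3) complete the proof. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 A Common Reduction

For $|z|\le1/2$, let $W_z=U_1+zU_1(1-U_1)$. This variable has density

$$p_z(y)=\{(1+z)^2-4zy\}^{-1/2}\in[2/3,2],\qquad0\le y\le1,$$

and $|p_z-p_{z'}|\le C|z-z'|$. We use two kinds of model, in which $z$ is a function of inputs independent of $U_1$.

- *Continuous:* $Y^c=W_z\mathbf 1$ and $f^b\equiv-\frac12\mathbf 1$. Then $\kappa_F(Y,0)=1/(1+W_z^2)$.
- *Binary:* $Y^c=0$ and $f^b=(W_z-\frac12)\mathbf 1$. Then $\kappa_F(Y,0)=1-\frac12\mathbf 1\{W_z\ge\frac12\}$.

Both satisfy Assumption 4.2 with $C_\gamma=4$. In both, $G(z)=\mathbb E\kappa_F(Y,0)$ satisfies $G'\le-c<0$ on $[-\frac12,\frac12]$. In the first case this follows by differentiating under the expectation. In the second, the root $u_z\in[\frac38,\frac58]$ of $u+zu(1-u)=\frac12$ has derivative $-u_z(1-u_z)/\{1+z(1-2u_z)\}$.

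By (2), an estimator $\hat P$ yields the estimator $\int\kappa_F(y,0)\,\hat P_x(dy)$ of $\mathbb E[\kappa_F(Y,0)\mid X=x]$. Its squared $L^2$ error is at most the energy error of $\hat P$.

We use Assouad's lemma (Tsybakov, 2009, Section 2.7) in the following form. Suppose models indexed by $\theta\in\{\pm1\}^D$ have regression functions $\bar m+\sum_j\theta_jm_j$, where the $m_j$ are orthogonal with $\|m_j\|_{L^2}\ge b$. Suppose also that neighboring models have one-observation $\chi^2$-divergence at most $1/n$. Then

$$\mathfrak M_n\gtrsim Db^2. \tag{11}$$

In the constructions below, unused intermediate coordinates are zero. In the continuous block, layer 0 obtains $U_1$ by applying the noise distribution function to $\epsilon_1$. That function is bounded and has bounded derivatives of all orders. Components of that block are multiplied by fixed smooth cutoffs in those arguments that have bounded range, with each cutoff equal to one on that range. This gives the global Hölder and anchor bounds without changing the model.

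### E.2 Proof of Theorem 4.5(a)

We adapt the construction of Schmidt-Hieber (2020, Theorem 3). Let $(a,i)$ be the layer in the definition of regularity, and write $t=t_{a,i}$, $\beta=\beta_{a,i}$ and $\beta^*=\beta^*_{a,i}$. Partition $[0,1]^t$ into $D=h^{-t}$ cubes with lower corners $x_j$. Fix a nonzero $\chi\in C_c^\infty((0,1)^t)$ with $0\le\chi\le1$.

The layers before $i$ pass on $t$ covariates, and one further coordinate carries $U_1$ to the last layer. Layer $i$ computes

$$h^\beta\sum_j\tfrac12(1+\theta_j)\,\chi\big((x-x_j)/h\big),$$

whose $\beta$-Hölder norm is bounded uniformly in $h$ and $\theta$. Each later layer $\ell$ applies $z\mapsto|z|^{\beta_{a,\ell}}$ if $\beta_{a,\ell}<1$, and the identity otherwise. The last layer has two inputs and also forms $W_z$, in the model of kind $a$. The result is

$$z_\theta(x)=h^{\beta^*}\sum_j\tfrac12(1+\theta_j)\,\chi\big((x-x_j)/h\big)^{\beta^*/\beta},$$

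which is at most $1/2$ for small $h$.

The supports are disjoint, so $G(z_\theta)$ has the form required by (11), with $b^2\asymp h^{2\beta^*+t}$. Since $Y$ is a function of $W_z$, the bounds on $p_z$ show that neighbors have $\chi^2$-divergence $O(h^{2\beta^*+t})$. Take $h\asymp n^{-1/(2\beta^*+t)}$ with a small constant and $1/h$ an integer. Then $\mathfrak M_n\gtrsim h^{2\beta^*}\asymp\psi_n(\alpha)$. ∎

### E.3 Proof of Theorem 4.5(b)

Put $P=2^J$ and $\beta=\beta_{c,J+1}$. For an integer $R\ge2$, let $D=R^{P-1}$, so that $R^{-\beta}=D^{-\zeta}$. Enumerate $\{1\}\times\{1,\dots,R\}^{P-1}$ as $w_j$, $D<j\le2D$.

Fix smooth $[0,1]$-valued functions $\chi$ and $\tilde\chi$. The first is nonzero and supported in $(\frac14,\frac34)$. The second is supported in $(0,1)$ and equals one on $[\frac14,\frac34]$.

Layer 0 computes $U_1$ and

$$
y_r=x_r\sum_j\frac{w_{j,r}}R\,\tilde\chi(\epsilon_2-j)\quad(r\le P),\qquad
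\vartheta=\sum_j\theta_j\,\chi(\epsilon_2-j).
$$

Layers $1,\dots,J$ form $S=\sum_ry_r$ by pairwise addition. Layer $J+1$ computes $z=\frac12R^{-\beta}\vartheta\sin(2\pi RS)$. The values $\vartheta$ and $U_1$ are carried along as needed, and layer $J+2$ outputs $W_z\mathbf 1$.

Each component has at most two inputs and satisfies its Hölder bound uniformly in $R$ and $\theta$. For $\epsilon_2=e\in(j,j+1)$ with $D<j\le2D$, we obtain $z=\theta_jz_j(x,e)$, where

$$z_j(x,e)=\tfrac12R^{-\beta}\chi(e-j)\sin(2\pi\,w_j\cdot x).$$

Here $w_j\cdot x$ involves the first $P$ covariates. For all other values of $\epsilon_2$, $z=0$.

Let $f_\nu$ be the $t_\nu$ density, which is of order $D^{-1-\nu}$ on these intervals. The regression function is $\bar m+\sum_j\theta_jm_j$, where $\bar m$ does not depend on $\theta$ and

$$
m_j(x)=\frac12\int_j^{j+1}\{G(z_j(x,e))-G(-z_j(x,e))\}\,f_\nu(e)\,de .
$$

For fixed $x$, the integrand has constant sign. Since $G'\le-c$, it follows that $\|m_j\|_{L^2}\gtrsim R^{-\beta}D^{-1-\nu}=D^{-1-\nu-\zeta}$.

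Each $m_j$ is an odd, 1-periodic function of $w_j\cdot x$, so it has mean zero. Any two distinct $w_j$ are linearly independent, because both have first coordinate one. Computing Fourier coefficients shows that $(w_j\cdot X,\,w_{j'}\cdot X)$ modulo one is uniform on the unit square. The $m_j$ are therefore orthogonal.

Given $X=x$, the density of $W_z$ is a mixture of the $p_z$, so it is at least $2/3$. Flipping one $\theta_j$ changes this density by at most $CR^{-\beta}D^{-1-\nu}$. Neighbors thus have $\chi^2$-divergence $O(D^{-2(1+\nu+\zeta)})$.

Choose the smallest $R$ for which this bound is at most $1/n$. Then $D\asymp n^{1/(2+2\nu+2\zeta)}$, and (11) gives $\mathfrak M_n\gtrsim D/n\asymp\psi_n(\nu+\frac12+\zeta)$. ∎

### E.4 Proof of Corollary 4.6

Theorem 4.4 with $\delta=1/n$, together with $\mathrm{ED}_F\le2$, gives $\mathfrak M_n(\mathcal A)\lesssim_{\log}\psi_n(\alpha_*)$ for every architecture. Under Gaussian noise, take $\nu\ge\alpha$. Theorem 4.5(a) then proves the first claim.

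For the second claim, suppose first that $\alpha\le\nu+1/2$. Use the regular architecture with $p=2$ and, in both blocks, $q=1$, $t=(2,2)$, $\beta=(2\alpha,\max\{1,2\alpha\})$ and intermediate width three. If $\alpha>\nu+1/2$, take all $t_{a,i}=2$ and $\beta_{a,i}=2\alpha>1$ in Theorem 4.5(b). Then $\zeta=2\alpha/(2^J-1)$ tends to zero as $J\to\infty$. ∎
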